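\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,bm,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\CMA}{\textsf{CMA}}

\begin{document}

\title{The Contact Graph and the Limits of Deterministic Age-of-Information Scheduling for Mobile Users on Adversarial Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which features of a given mobility pattern make it hard to keep information fresh over adversarial channels. For deterministic online scheduling, the answer is given by the \emph{contact graph}, which joins two users if they ever share a cell. Let $D$ be its maximum degree plus one and $\chi_f$ its fractional chromatic number. If every pair that meets does so with positive frequency, as holds almost surely under stationary mobility, then every deterministic policy has competitive ratio at least $\max\{D,\chi_f^2\}$ for the average Age of Information (AoI). A policy that knows the graph achieves $O(D+\chi_f^2\log^2(2D/\chi_f))$ for every trajectory, regardless of the number of users $N$. Balanced complete multipartite graphs show that the squared logarithm is necessary. For graphs with an orientation of out-degree at most $d$, a local policy achieves $O(D+d^2)$. In contrast, the max-age policy has ratio at least $N^2$ on a ring where a constant is achievable. For the peak AoI, under the same assumption on meetings, the optimal deterministic ratio lies between $\chi-1$ and $2\chi+1$, where $\chi$ is the chromatic number.
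\end{abstract}

\section{Introduction and Related work}
The Age of Information (AoI) of a user is the time since it last received a fresh update \cite{kaul}. Most guarantees for multi-user AoI scheduling, such as those in \cite{kadota}, assume stationary channels. Banerjee, Bhattacharjee and Sinha \cite{bbs} considered two models. In the first, $N$ users move among $M$ cells and the channels are stochastic. There, mobility helps by spreading the users over the base stations. In the second, the users stay in one cell and an adversary sets the channels. There, serving the oldest user is $2N^2$-competitive, and no online policy is better than $\Omega(N)$-competitive. They suggested adding mobility to the second model.

Later work did so by letting the adversary choose the movements as well. The Cellular Max-Age (\CMA) policy, which serves the oldest user in each cell, is $2N$-competitive for the peak AoI and $2N^2$-competitive for the average AoI \cite{peak,journal}. For the peak AoI, \cite{peak} gives a lower bound of $\Omega(N/\ln N)$. Other variants allow channel state information \cite{csi}, restrict the jammer \cite{ulukus}, or let the age costs vary adversarially \cite{tripathi}.

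An adversary that controls the movements can put everybody in one cell. Hence these bounds do not distinguish one mobility pattern from another, and their guarantees deteriorate as the network grows, even if each user meets only a few others. We ask a different question:
\begin{quote}
\emph{For a given mobility pattern, what is the best competitive ratio against adversarial channels, and which features of the pattern determine it?}
\end{quote}
To our knowledge, this question has not been studied. One might expect the answer to depend on how crowded the cells are, or on how often users meet. For deterministic policies, it turns out to depend essentially on \emph{who meets whom}. The reason is that a policy can force the adversary to pay only by scheduling a user without interruption for a long time. Two users that meet regularly, however rarely, cannot both be scheduled in this way.

\subsection*{Our contributions:}
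All results concern deterministic policies. The lower bounds assume that pairs that meet do so with positive frequency. The upper bounds hold for all trajectories, and the policies know the contact graph $G$. Write $\Delta$ for its maximum degree, $D=\Delta+1$, and $\chi_f$, $\chi$ for its fractional and ordinary chromatic numbers.
\begin{itemize}
\item For the average AoI, the optimal ratio is at least $\max\{D,\chi_f^2\}$ and at most $O(D+\chi_f^2\log^2(2D/\chi_f))$ (Theorems \ref{thm:lb} and \ref{thm:ub}). The upper bound does not depend on $N$ or $M$.
\item Neither bound can be improved in general by more than a constant factor. In particular, the squared logarithm is necessary (Theorem \ref{thm:multi}).
\item If $G$ has an orientation of out-degree at most $d$, a local policy achieves $O(D+d^2)$ (Theorem \ref{thm:local}). This is order-optimal for users roaming over intervals of a road or squares of a grid (Corollary \ref{cor:geo}).
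\item On a ring, \CMA{} has ratio at least $N^2$, while the optimal ratio is $O(1)$ (Theorem \ref{thm:ring}).
\item For the peak AoI, the optimal ratio is between $\chi-1$ and $2\chi+1$ (Theorem \ref{thm:peak}).
\end{itemize}

Several ideas come from elsewhere. The problem resembles that of the dining philosophers, where graph colorings give waiting times independent of the network size \cite{lynch}. There, oldest-first rules are known to create long waiting chains \cite{chandy,barbosa,choy}, and Theorem \ref{thm:ring} exploits this effect. Attempts of geometrically growing length are standard in non-clairvoyant scheduling \cite{sww,jager}. To interleave attempts of different lengths we use the non-overlapping codes of Gilbert and Levenshtein \cite{gilbert,lev,blackburn}. From \cite{bbs,peak} we take the charging of failed transmissions to the offline optimum, and the device of making at most one channel \textsf{Good} per slot.

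Section \ref{sec:model} describes the model. Sections \ref{sec:avg} and \ref{sec:peak} treat the average and the peak AoI, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{System Model}\label{sec:model}
\paragraph{Mobility model} There are $N$ users and $M$ disjoint cells, each with one Base Station (BS). In slot $t=0,1,\ldots$, user $i$ is in cell $C_i(t)$. We call $\bm C=(C_i(t))_{i,t}$ the \emph{trajectory}. Two users \emph{meet} when they are in the same cell. The \emph{contact graph} $G$ has the users as vertices and joins two of them if they ever meet. The trajectory is \emph{recurrent} if, for each edge, the set of meeting slots has positive asymptotic density.

If the joint mobility process is stationary, almost every trajectory is recurrent. Indeed, by Birkhoff's theorem the meeting density of a pair exists and equals the conditional probability of a meeting given the invariant $\sigma$-field. So on the event that the density is zero, almost surely no meeting occurs.

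Suppose in addition that the users move independently and the joint process is ergodic. Let $\psi_{ij}=\mathbb P(C_i(t)=j)$ as in \cite{bbs}, and call $\{j:\psi_{ij}>0\}$ the \emph{range} of user $i$. Then $G$ is almost surely the intersection graph of the ranges. Every graph arises in this way: create a cell for each vertex and each edge, and let each user move i.i.d.\ uniformly over its own cell and those of its edges.

\paragraph{Channel model} In each slot, each BS holds a fresh update and schedules at most one user in its cell. An adversary sets the channel of each user in each slot to \textsf{Good} or \textsf{Bad}. A scheduled user gets a \emph{delivery} exactly when its channel is \textsf{Good}.

\paragraph{System states} The age of user $i$ starts at $h_i(0)=1$. It satisfies $h_i(t+1)=1$ after a delivery in slot $t$, and $h_i(t+1)=h_i(t)+1$ otherwise.

\paragraph{Policy space and performance metric} A policy $\pi$ is deterministic and does not see the current or future channels. For a channel sequence $\bm\sigma$ of length $T$, its cost is
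\begin{equation}\label{eq:cost}
A=\sum_{t=0}^{T-1}\sum_{i=1}^N h_i(t).
\end{equation}
Let $\OPT$ be the least cost attainable with full knowledge of $\bm C$ and $\bm\sigma$. Define
\[
\eta^\pi(\bm C)=\sup_{T,\bm\sigma}\frac{A}{\OPT},\qquad
\eta(\bm C)=\inf_\pi\eta^\pi(\bm C).
\]
Our lower bounds hold even if $\pi$ knows the entire trajectory and all past channel states. Our policies use only $G$, the current cells, and acknowledgements. Their guarantees remain valid if $G$ is replaced by a supergraph.

We use the dual definition of $\chi_f$: it is the maximum of $\sum_i w_i$ over weights $w_i\ge0$ whose total on every independent set is at most $1$. Thus $1\le\chi_f\le\chi\le D$. Logarithms written $\log$ are to base $2$.

\section{Average AoI for a Given Mobility Pattern}\label{sec:avg}
\subsection{Converse and Achievability}
\begin{framed}
\begin{theorem}[Converse]\label{thm:lb}
For every recurrent trajectory,
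\[
\eta(\bm C)\ \ge\ \max\{D,\ \chi_f^2\}.
\]
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:lb}. The term $D$ arises because waiting for one user stalls all of its neighbors. The term $\chi_f^2$ arises because, under a suitable weighting of the users, only a $1/\chi_f$ fraction can be scheduled persistently at once. This lowers the adversary's cost by a factor $\chi_f$ and raises the policy's cost by the same factor.

\subsubsection*{Achievability}
Our policies are built from \emph{trials}. A trial of length $\ell$ schedules one user in $\ell$ consecutive slots, wherever it goes and whatever the outcome. Neighbors in $G$ are never on trial together, so all trials can be carried out. A BS with no user on trial may serve anyone.

A failed trial costs $\OPT$ at least $\ell^2/2$. We therefore want to give a user of age $h$ a trial of length about $h/K$, with $K$ as small as possible. The difficulty is that long trials of old users obstruct short trials of young ones. We separate nearby lengths with a code.

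A set $\mathcal Z$ of binary words of length $J$ is \emph{non-overlapping} if no nonempty proper prefix of a word in $\mathcal Z$ is a suffix of a word in $\mathcal Z$. For every $J\ge1$ there is such a set whose words all end in $1$ and with
\begin{equation}\label{eq:code}
|\mathcal Z|\ge 2^J/(32J).
\end{equation}
Appendix \ref{app:ub} recalls the construction. A \emph{$k$-block} is an interval of slots $[m2^k,(m+1)2^k)$, where $k,m\ge0$. It is \emph{open} if the last $J$ binary digits of $m$, most significant first, form a word of $\mathcal Z$. An open block has odd $m$, so at most one open block starts in any slot.

\paragraph*{The policy $\pi^{\textsf{CAL}}$ (Calendar)}
Set
\begin{align*}
J&=\max\big\{1,\ \big\lceil\log\min\{D/\chi_f,\sqrt D\}\big\rceil\big\},\\
K&=16\sqrt D+272\,\chi_f\log(2D/\chi_f).
\end{align*}
Suppose an open $k$-block starts at slot $t$. User $i$ is a \emph{candidate} if $h_i(t)\ge K2^k$ and neither $i$ nor any neighbor is still on trial. Choose a maximum independent set of candidates, and put its members on trial for the whole block.

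\begin{framed}
\begin{theorem}[Achievability]\label{thm:ub}
For every trajectory with contact graph $G$, the policy $\pi^{\textsf{CAL}}$ has competitive ratio at most
\[
K^2+4K=O\big(D+\chi_f^2\log^2(2D/\chi_f)\big).
\]
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:ub}. We have not optimized the constants.

\paragraph*{Discussion}
Theorems \ref{thm:lb} and \ref{thm:ub} differ by a factor $O(\log^2(2\chi_f))$. They agree up to a constant when $D=O(\chi_f)$, and when $D\ge\chi_f^2\log^2(2\chi_f)$. For example, the optimal ratio is $\Theta(D)$ for every recurrent trajectory with a bipartite contact graph.

Finding a maximum independent set is NP-hard. However, the proof only uses that at least a $1/\chi_f$ fraction of the candidates is selected. Given a proper coloring with $c\le D$ colors, one can select the largest color class among the candidates. The theorem then holds with $c$ in place of $\chi_f$ throughout.

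\subsection{The logarithm is necessary}
The logarithm in $K$ comes from the factor $1/J$ in \eqref{eq:code}, which is unavoidable for non-overlapping codes \cite{lev}. The next theorem shows that no other policy avoids it.
\begin{framed}
\begin{theorem}[Converse]\label{thm:multi}
Let $\bm C$ be recurrent, and let $G$ be complete $p$-partite with parts of size $m$, where $p\ge2$ and $m\ge1$. Then
\[
\eta(\bm C)\ge\tfrac12(p-1)^2\ln^2(m+1).
\]
Consequently, $\eta(\bm C)=\Theta\big(pm+p^2\log^2(2m)\big)$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:multi}. Here $\chi_f=p$ and $\Delta=(p-1)m$, so Theorem \ref{thm:ub} is tight. The disjoint union of a $p$-clique and a star with $(p-1)m$ leaves has the same $\chi_f$ and $\Delta$. For that graph, Theorem \ref{thm:local} below gives $O(pm+p^2)$, so Theorem \ref{thm:lb} is tight as well. Thus the gap between the two theorems cannot be closed using $\Delta$ and $\chi_f$ alone.

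\subsection{A local policy}
Orient the edges of $G$ so that every out-degree is at most $d$, where $d\ge1$. Write $i\to j$ for an edge directed from $i$ to $j$.

\paragraph*{The policy $\pi^{\textsf{RES}}$ (Reservation)}
Set $K=32(3d+1)+4\sqrt D$. At the start of each slot $t$, examine the users one at a time. If $h_j(t)\ge K$ and $j$ has no pending reservation, let $\ell=\lfloor h_j(t)/K\rfloor$. User $j$ reserves the interval $[t+\ell,t+2\ell)$ for a trial, unless
\begin{enumerate}
\item[(i)] $\sum_{i:\,i\to j}h_i(t)>2d\,h_j(t)$, or
\item[(ii)] the interval overlaps one already reserved by a neighbor.
\end{enumerate}
The reservation is \emph{pending} during $[t,t+2\ell)$. Each decision needs only the ages and reservations of neighbors.

\begin{framed}
\begin{theorem}[Achievability]\label{thm:local}
For every trajectory with contact graph $G$, the policy $\pi^{\textsf{RES}}$ has competitive ratio at most $K^2+4K=O(D+d^2)$.
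\end{theorem}
\end{framed}
\begin{framed}
\begin{corollary}\label{cor:geo}
Let the users move independently according to a jointly stationary and ergodic process. Let $\omega$ be the largest number of ranges containing one cell. Suppose that the cells lie on a line and the ranges are intervals, or that the cells form a square grid and the ranges are axis-parallel squares. The ranges may have arbitrary sizes. Then, almost surely,
\[
\eta(\bm C)=\Theta(\Delta+\omega^2).
\]
\end{corollary}
\end{framed}
Both results are proved in Appendix \ref{app:local}.

\subsection{Effect of mobility on the competitive ratio}
Place $N/M$ static users in each cell. Then $G$ is a disjoint union of cliques, and Theorems \ref{thm:lb} and \ref{thm:ub} give $\eta=\Theta(N^2/M^2)$. Now let the users move i.i.d.\ uniformly over the cells, as in \cite{bbs}. The mean load of a cell is unchanged, but $G$ is complete, so $\eta=\Theta(N^2)$ almost surely. Mobility has raised the optimal ratio by a factor of order $M^2$. Making the meetings rarer does not help, although the adversary then needs a longer horizon.

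When contacts are local, the optimal ratio is small. The max-age rule can fail to benefit from this.
\begin{framed}
\begin{theorem}\label{thm:ring}
Let $M=N\ge3$. In each slot, let user $i$ be in cell $i$ or cell $i+1 \pmod N$, independently and with equal probability. Almost surely, $\eta^{\CMA}(\bm C)\ge N^2$, whereas $\pi^{\textsf{RES}}$ is $O(1)$-competitive.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:ring}. No cell ever holds more than two users here, yet \CMA{} comes within a factor of $2$ of its worst case over all trajectories.

\section{Peak AoI}\label{sec:peak}
Following \cite{peak}, replace the cost \eqref{eq:cost} by $\sum_{t<T}\max_i h_i(t)$, both for the policy and for $\OPT$. Let $\eta_{\rm peak}(\bm C)$ be the resulting optimal ratio. The degree now plays no role, and the ordinary chromatic number replaces the fractional one.
\begin{framed}
\begin{theorem}[Converse and Achievability]\label{thm:peak}
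For every trajectory, $\eta_{\rm peak}(\bm C)\le2\chi+1$. If the trajectory is recurrent, then also $\eta_{\rm peak}(\bm C)\ge\chi-1$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:peak}.

\section{Conclusion and Future Work}\label{sec:concl}
For deterministic policies and recurrent trajectories, the contact graph determines the optimal competitive ratio up to a factor $O(\log^2(2\chi_f))$ for the average AoI, and up to a constant for the peak AoI. For the average AoI, it remains open to find a graph parameter that gives the ratio within a constant for every graph. Theorem \ref{thm:multi} shows that such a parameter must involve more than $\Delta$ and $\chi_f$. Our lower bounds use an adversary that can predict the policy. Unlike those of \cite{bbs,peak}, they do not cover randomized policies whose coins are hidden from the adversary.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
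\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, 2018.
\bibitem{bbs} S. Banerjee, R. Bhattacharjee, and A. Sinha, ``Fundamental limits of age-of-information in stationary and non-stationary environments,'' in \emph{Proc. IEEE ISIT}, 2020, arXiv:2001.05471.
\bibitem{peak} R. Bhattacharjee and A. Sinha, ``Competitive algorithms for minimizing the maximum age-of-information,'' arXiv:2005.05873, 2020.
\bibitem{journal} A. Sinha and R. Bhattacharjee, ``Optimizing age-of-information in adversarial and stochastic environments,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{csi} A. Mandal, R. Bhattacharjee, and A. Sinha, ``Optimizing age-of-information in adversarial environments with channel state information,'' arXiv:2109.12353, 2021.
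\bibitem{ulukus} S. Banerjee and S. Ulukus, ``Age of information in the presence of an adversary,'' arXiv:2202.04050, 2022.
\bibitem{tripathi} V. Tripathi and E. Modiano, ``An online learning approach to optimizing time-varying costs of AoI,'' arXiv:2105.13383, 2021.
\bibitem{lynch} N. A. Lynch, ``Upper bounds for static resource allocation in a distributed system,'' \emph{J. Comput. Syst. Sci.}, vol. 23, 1981.
\bibitem{chandy} K. M. Chandy and J. Misra, ``The drinking philosophers problem,'' \emph{ACM Trans. Program. Lang. Syst.}, vol. 6, 1984.
\bibitem{barbosa} V. C. Barbosa and E. Gafni, ``Concurrency in heavily loaded neighborhood-constrained systems,'' \emph{ACM Trans. Program. Lang. Syst.}, vol. 11, 1989.
\bibitem{choy} M. Choy and A. K. Singh, ``Efficient fault-tolerant algorithms for distributed resource allocation,'' \emph{ACM Trans. Program. Lang. Syst.}, vol. 17, 1995.
\bibitem{sww} D. B. Shmoys, J. Wein, and D. P. Williamson, ``Scheduling parallel machines on-line,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
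\bibitem{jager} S. J\"ager, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode, ``Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling,'' arXiv:2211.02044, 2022.
\bibitem{gilbert} E. N. Gilbert, ``Synchronization of binary messages,'' \emph{IRE Trans. Inf. Theory}, vol. 6, pp. 470--477, 1960.
\bibitem{lev} V. I. Levenshtein, ``Maximum number of words in codes without overlaps,'' \emph{Probl. Inf. Transm.}, vol. 6, pp. 355--357, 1970.
\bibitem{blackburn} S. R. Blackburn, ``Non-overlapping codes,'' arXiv:1303.1026.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lb}
We first describe a construction used in all the lower bounds.

\subsubsection{Reduction to rounds}
Fix a policy $\pi$, a recurrent trajectory, and an integer $Q$. Divide time into $Q$ \emph{rounds}. Each round consists of one window for each edge of $G$, followed by one window for each user. All windows have the same length $W$. Let $P$ be the length of a round, so that $T=QP$. By recurrence, we can take $W$ so large that every adjacent pair meets in every one of these finitely many windows.

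In round $r=1,\ldots,Q$, all channels are \textsf{Bad} with the following exceptions.
\begin{itemize}
\item In the window of edge $\{i,j\}$, take the first slot in which $i$ and $j$ meet. At least one of them is not scheduled by $\pi$. Give one such user a \textsf{Good} channel.
\item Let $I_r$ be the set of users that got no \textsf{Good} channel in the edge windows of round $r$. The adversary chooses a set $R_r$ of \emph{released} users as a function of $I_1,\ldots,I_r$. Each $i\in R_r$ gets a \textsf{Good} channel in the first slot of its own window.
\end{itemize}
Since $\pi$ is deterministic, this defines a fixed channel sequence. Every edge has an endpoint outside $I_r$, so $I_r$ is independent. Put $a_i(0)=b_i(0)=0$ and
\begin{align*}
a_i(r)&=(a_i(r-1)+1)\,\mathbf 1\{i\notin R_r\},\\
b_i(r)&=(b_i(r-1)+1)\,\mathbf 1\{i\in I_r\setminus R_r\}.
\end{align*}

Under $\pi$, user $i$ can get a delivery in round $r$ only if $i\in R_r$. On the other hand, at most one channel is \textsf{Good} in each slot, so an offline policy can use every \textsf{Good} channel. It then delivers to $i$ in every round with $b_i(r)=0$. Hence, for every slot $t$ of round $r$,
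\begin{equation}\label{eq:ages}
h_i^\pi(t)\ge P(a_i(r)-1),\quad h_i^{\rm off}(t)\le P(b_i(r-1)+2).
\end{equation}
Let $S_a=\sum_{r=1}^Q\sum_i a_i(r)$ and $S_b=\sum_{r=1}^Q\sum_i b_i(r)$. Summing \eqref{eq:ages} gives
\begin{equation}\label{eq:red}
\eta^\pi(\bm C)\ge\frac{S_a-NQ}{S_b+2NQ}.
\end{equation}
If the rounds in which $i$ is not released number at least $Y$ and form at most $n$ runs of consecutive rounds, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:runs}
\sum_r a_i(r)\ge \frac{Y^2}{2n}.
\end{equation}

\subsubsection{The bound $D$}
Let $v$ have degree $\Delta$, and set $R_r=I_r\setminus\{v\}$. Then $b_j(r)=0$ for $j\ne v$, and $a_v(r)=r\ge b_v(r)$. A neighbor $j$ of $v$ is not released while $v\in I_r$, so $a_j(r)\ge b_v(r)$. With $X=Q(Q+1)/2$, we obtain $S_b\le X$ and $S_a\ge X+\Delta S_b$. For large $Q$, \eqref{eq:red} gives
\[
\eta^\pi(\bm C)\ge\Delta+\frac{X-(2\Delta+1)NQ}{X+2NQ}.
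\]
The right side tends to $\Delta+1$ as $Q\to\infty$.

\subsubsection{The bound $\chi_f^2$}
Take rational optimal weights $w_i$ in the definition of $\chi_f$, and an integer $L$ such that each $L_i=Lw_i$ is an integer. Users with $L_i=0$ are released in every round. Any other user is released in round $r$ exactly when $i\in I_r$ and $b_i(r-1)=L_i-1$. The sums below are over users with $L_i\ge1$.

Let $x_i$ be the number of rounds with $i\in I_r$. Since each $I_r$ is independent, $\sum_iL_ix_i\le LQ$. During a run of rounds with $i\in I_r$, the value $b_i(r)$ cycles through $1,2,\ldots,L_i-1,0$. Its average over the run is at most $L_i/2$. Thus $S_b\le LQ/2$.

User $i$ is released $n_i\le x_i/L_i$ times. By \eqref{eq:runs},
\[
\sum_r a_i(r)\ge\frac{(Q-n_i)^2}{2(n_i+1)}\ge\frac{Q^2}{2(n_i+1)}-Q.
\]
By the Cauchy--Schwarz inequality and $L_i\le L$,
\[
\sum_i\frac1{n_i+1}\ge\frac{(\sum_iL_i)^2}{\sum_iL_i^2(n_i+1)}\ge\frac{L^2\chi_f^2}{LQ+NL^2}.
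\]
Substituting in \eqref{eq:red} and letting $Q\to\infty$ yields
\[
\eta^\pi(\bm C)\ge\frac{L\chi_f^2/2-2N}{L/2+2N}.
\]
Letting $L\to\infty$ completes the proof. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:ub}}\label{app:ub}
\subsubsection{Accounting for trials}
The following lemma applies to both of our policies.
\begin{lemma}\label{lem:trials}
Suppose that each trial of a user $i$ is decided at a slot $t$, starts at or after $t$, and has length $\ell\le h_i(t)/K$. Suppose also that the next trial of $i$ is decided only after this one ends. Let $\Lambda$ be the sum of $\ell^2$ over all trials decided before $T$. If
\begin{equation}\label{eq:goal}
A\le2KNT+\tfrac14K^2\Lambda,
\end{equation}
then $A\le(K^2+4K)\,\OPT$.
\end{lemma}
\begin{IEEEproof}
For each user, split $[0,T)$ into \emph{cycles}, the maximal intervals in which its age runs through $1,2,\ldots,x$ for some $x$. Such a cycle contributes at least $x^2/2$ to $A$. The last trial decided in it has length at most $x/K$. These last trials contribute at most $2A/K^2$ to $\Lambda$.

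Every other trial ends before a later decision in the same cycle. It therefore lies within the horizon and contains no delivery, so all its slots are \textsf{Bad}. Under any policy, the user's age in the $s$th of these slots is at least $s$, for a total of at least $\ell^2/2$. The trials of one user are disjoint. Hence
\[
\Lambda\le2\,\OPT+2A/K^2.
\]
Since $NT\le\OPT$, \eqref{eq:goal} gives $A\le(2K+K^2/2)\,\OPT+A/2$.
\end{IEEEproof}

\subsubsection{The code}
We recall the Gilbert--Levenshtein construction, with the counting argument of \cite{blackburn}. For $J\le5$, take the single word $0^{J-1}1$. For $J\ge6$, let $u=\lceil\log J\rceil+1\le J-2$. Take all words $0^u1x1$ of length $J$ in which $x$ contains no $u$ consecutive zeros.

A prefix of length at most $u$ ends in $0$, whereas every suffix ends in $1$. A longer prefix begins with $0^u$, which occurs in a codeword only at its start. So the code is non-overlapping. By a union bound, at most a fraction $J2^{-u}\le1/2$ of the words $x$ is excluded. Thus $|\mathcal Z|\ge2^{J-u-3}\ge2^J/(32J)$.

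The code is used through the following property:
\begin{quote}
$(*)$ If an open $k$-block lies in an open $k'$-block with $k'>k$, then $k'\ge k+J$.
\end{quote}
To see this, take a slot $t$ in both blocks. The binary digits of $t$ in positions $k+J-1,\ldots,k$ form a codeword, and so do those in positions $k'+J-1,\ldots,k'$. If $k'<k+J$, the digits in positions $k+J-1,\ldots,k'$ are a nonempty proper prefix of the first word and a suffix of the second. This is a contradiction.

\subsubsection{Counting old users}
Let $\tau_k$ be the number of trials of length $2^k$ started before $T$, so that $\Lambda=\sum_k4^k\tau_k$. Let $n_k$ be the number of pairs $(i,F)$ such that $F\subseteq[0,T)$ is a $(k+J)$-block and $h_i\ge K2^k$ throughout $F$. We bound $A$ in terms of the $n_k$, and then the $n_k$ in terms of the $\tau_k$.

The choice of $J$ gives $2^J\le2\sqrt D$, so $K\ge2^{J+1}$. Suppose $t<T$ and $h_i(t)\ge2K2^k$. Then $t\ge2^{k+J}$, so there is a $(k+J)$-block $F$ immediately before the one containing $t$. Each $s\in F$ satisfies $t-s<2^{k+J+1}\le K2^k$, and hence $h_i(s)\ge K2^k$. It follows that at most $2^{k+J}n_k$ pairs $(i,t)$ have $h_i(t)\ge2K2^k$. Every $h\ge0$ satisfies
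\[
h\le2K+\sum_{k\ge0}2K2^k\,\mathbf 1\{h\ge2K2^k\}.
\]
Summing over users and slots gives
\begin{equation}\label{eq:An}
A\le2KNT+2K2^J\sum_k4^kn_k.
\end{equation}

Call a pair $(i,F)$ counted by $n_k$ \emph{covered} if $F$ is contained in a trial of $i$ or of a neighbor of $i$. A trial of length $2^{k'}$, with $k'\ge k+J$, covers at most $D2^{k'-k-J}$ pairs.

If $(i,F)$ is not covered, then $i$ is a candidate at each of the $|\mathcal Z|$ open $k$-blocks in $F$. Indeed, a trial that began earlier and is still running at the start of such a block occupies an open $k'$-block with $k'>k$. By $(*)$, that trial contains $F$.

Every set $U$ of users has an independent subset of size at least $|U|/\chi_f$, as one sees by putting uniform weights on $U$ in the definition of $\chi_f$. So the total number of candidates, over all open $k$-blocks starting before $T$, is at most $\chi_f\tau_k$. Therefore
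\[
n_k\le D\sum_{k'\ge k+J}2^{k'-k-J}\tau_{k'}+\frac{\chi_f\tau_k}{|\mathcal Z|}.
\]
Multiply by $4^k$ and sum over $k$. Since
\[
\sum_{k=0}^{k'-J}4^k2^{k'-k-J}\le2\cdot4^{k'-J},
\]
we get $\sum_k4^kn_k\le(2D4^{-J}+\chi_f/|\mathcal Z|)\Lambda$. Together with \eqref{eq:code} and \eqref{eq:An}, this gives
\[
A\le2KNT+2K\big(2D2^{-J}+32\chi_fJ\big)\Lambda.
\]
The choice of $J$ also gives $D2^{-J}\le\chi_f+\sqrt D$ and $1\le J\le\log(2D/\chi_f)$. Hence $2D2^{-J}+32\chi_fJ\le K/8$. This proves \eqref{eq:goal}, and Lemma \ref{lem:trials} completes the proof. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:multi}}\label{app:multi}
We use the rounds of Appendix \ref{app:lb}. Label the users $(c,u)$, where $1\le c\le p$ is the part and $1\le u\le m$. Each $I_r$ lies in a single part. Assign round $r$ to that part, or to part $1$ if $I_r$ is empty. A \emph{visit} to part $c$ is a maximal run of rounds assigned to $c$.

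Fix an integer $L$. In the $s$th round of a visit to $c$, release exactly the users $(c,u)$ with $u\ge L/s$. In that round, only users $(c,u)$ with $u<L/s$ can have a positive value of $b$, and each such value is at most $s$. Hence $S_b\le LQ$.

Let $Q_c$ be the number of rounds assigned to $c$, so that $\sum_c Q_c=Q$. Let $n_{c,u}$ be the number of visits to $c$ of length at least $L/u$. User $(c,u)$ is released during one interval of rounds in each of these visits, and at no other time. By \eqref{eq:runs},
\begin{equation}\label{eq:multi}
S_a\ge\frac12\sum_{c,u}\frac{(Q-Q_c)^2}{n_{c,u}+1}.
\end{equation}
Put $y_u=1/(u(u+1))$. For a visit of length $s$,
\[
\sum_{u\ge L/s}y_u=\frac1{\lceil L/s\rceil}\le\frac sL.
\]
Summing over visits, and using $\sum_uy_u\le1$, gives
\[
\sum_{c,u}y_u(n_{c,u}+1)\le Q/L+p.
\]
Moreover, $\sqrt{y_u}\ge\ln(1+1/u)$, so
\[
\sum_{c,u}(Q-Q_c)\sqrt{y_u}\ge(p-1)Q\ln(m+1).
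\]
Applying the Cauchy--Schwarz inequality to \eqref{eq:multi}, we obtain
\[
S_a\ge\frac{(p-1)^2Q^2\ln^2(m+1)}{2(Q/L+p)}.
\]
Substitute in \eqref{eq:red}, let $Q\to\infty$, and then let $L\to\infty$. This proves the lower bound. The order of $\eta(\bm C)$ follows from Theorems \ref{thm:lb} and \ref{thm:ub}, because $\chi_f=p$ and $pm/2\le D\le pm$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:local} and Corollary \ref{cor:geo}}\label{app:local}
Rule (ii) keeps the trials of neighbors disjoint, and the trials have the form required by Lemma \ref{lem:trials}. It remains to prove \eqref{eq:goal}. Each pair $(i,s)$ with $s<T$ falls into at least one of three cases.

\textbf{Case I:} $h_i(s)<K$. These pairs contribute at most $KNT$ to $A$.

\textbf{Case II:} rule (i) prevents $i$ from reserving at slot $s$. For fixed $s$, the ages of these users sum to at most
\[
\frac1{2d}\sum_i\sum_{j:\,j\to i}h_j(s)\le\frac12\sum_jh_j(s),
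\]
since out-degrees are at most $d$. These pairs contribute at most $A/2$.

\textbf{Case III:} $i$ has a reservation pending at $s$, possibly made in that slot, or rule (ii) prevents it from reserving. Charge $h_i(s)$ to its own reservation or to a conflicting one, respectively.

Consider a reservation of length $\ell$ made by $j$ at slot $t$. Then $h_j(t)<K(\ell+1)\le2K\ell$. If it prevents a neighbor $i$ from reserving at slot $s\ge t$, then
\[
s+\lfloor h_i(s)/K\rfloor<t+2\ell.
\]
This implies $s<t+2\ell$ and $h_i(s)<2K\ell$. So all charges to the reservation come from the $2\ell$ slots in which it is pending. The at most $d$ out-neighbors of $j$ charge at most $4dK\ell^2$ in total.

User $j$ and its in-neighbors number at most $D$. As rule (i) did not stop $j$, their ages at slot $t$ sum to at most $(2d+1)2K\ell$. Each age grows by at most one per slot, so these users charge at most $4(2d+1)K\ell^2+2D\ell^2$.

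Adding the three cases gives
\[
A\le KNT+A/2+\big(4(3d+1)K+2D\big)\Lambda.
\]
By the choice of $K$, we have $8(3d+1)K+4D\le K^2/4$. This proves \eqref{eq:goal}, and hence Theorem \ref{thm:local}.

For the corollary, almost surely the trajectory is recurrent and $G$ is the intersection graph of the ranges. Thus $G$ contains an $\omega$-clique, and Theorem \ref{thm:lb} gives $\eta\ge\max\{D,\omega^2\}$. Direct each edge towards the larger range, breaking ties arbitrarily. An interval that meets another interval of no greater length contains one of the latter's two end cells. Likewise, a square that meets another square of no greater size contains one of the latter's four corner cells. So all out-degrees are at most $4\omega$, and Theorem \ref{thm:local} applies. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:ring}}\label{app:ring}
Almost surely, the trajectory is recurrent, $G$ is the $N$-cycle, and each user is alone in its cell infinitely often. Theorem \ref{thm:local} with $d=1$ and $D=3$ gives the claim for $\pi^{\textsf{RES}}$.

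Against \CMA{}, the adversary first allows one delivery to each of the users $1,\ldots,N$, in this order, at slots when they are alone. It then starts the rounds of Appendix \ref{app:lb}. The initial phase has a length independent of $W$, so it adds only $O(P)$ to the offline cost for fixed $Q$. Thus \eqref{eq:red} holds up to an error that vanishes as $W\to\infty$.

In each edge window, give the \textsf{Good} channel to the younger user of the pair, which \CMA{} does not schedule. Suppose the users are ordered from oldest to youngest as $j,j+1,\ldots,j-1 \pmod N$. Every user other than $j$ has an older neighbor, so $I_r=\{j\}$. Release the oldest user in rounds $L,2L,\ldots$, and release nobody otherwise. \CMA{} always schedules the oldest user, so each release gives a delivery and rotates the order by one place.

We have $\sum_ib_i(r)=r\bmod L$, so $S_b\le LQ/2$. Each user is released once every $NL$ rounds, so $S_a/Q\to N(NL-1)/2$ as $Q\to\infty$. Hence
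\[
\eta^{\CMA}(\bm C)\ge\frac{N(NL-1)/2-N}{L/2+2N}.
\]
The right side tends to $N^2$ as $L\to\infty$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:peak}}\label{app:peak}
\subsubsection{Achievability}
We adapt the interval argument of \cite{bbs,peak} to color classes. Fix a proper coloring with $\chi$ colors, and go through its classes cyclically, one per \emph{phase}. During a phase, schedule every member of the class until it gets a delivery. The phase ends when all members have had one.

Let $x_j$ be the number of slots of phase $j$ within the horizon, with $x_j=0$ for $j\le0$. Some member of the class has a \textsf{Bad} channel in the first $x_j-1$ of these slots. Therefore $\OPT\ge\sum_jx_j(x_j+1)/2$.

Every user gets a delivery in any $\chi$ consecutive complete phases. So in the $s$th slot of phase $j$, every age is at most $s+\sum_{u=1}^{\chi}x_{j-u}$. Using $x_jx_{j-u}\le(x_j^2+x_{j-u}^2)/2$, the cost of the policy is at most
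\[
\sum_j\frac{x_j(x_j+1)}2+\chi\sum_jx_j^2\le(2\chi+1)\,\OPT.
\]

\subsubsection{Converse}
Assume $\chi\ge2$, and use the rounds of Appendix \ref{app:lb}. Release $i$ in round $r$ exactly when $i\in I_r$ and $b_i(r-1)=L-1$. Then $b_i(r)\le L-1$ always. Put $x=(\chi-1)L$. We claim that $\max_ia_i(r)\ge x$ for all $r\ge x$.

Otherwise, each user $i$ is released in some round $e$ with $r-x<e\le r$. It then belongs to all of $I_{e-L+1},\ldots,I_e$. These $L$ consecutive rounds include one of the rounds $r-x+1+uL$ with $0\le u\le\chi-2$. So $\chi-1$ independent sets cover all users, which contradicts the definition of $\chi$.

By \eqref{eq:ages}, the ratio of the peak costs is at least
\[
\frac{(Q-x)(x-1)}{Q(L+1)}.
\]
Letting $Q\to\infty$ and then $L\to\infty$ gives $\chi-1$. \hfill\IEEEQED

\end{document}
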